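\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title[Gradient flow is topologically equivalent to linear interpolation]
{Gradient flow for convex losses is topologically equivalent to linear
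interpolation in output space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a homeomorphism carries the standard gradient flow of a neural
network onto a flow whose outputs move on straight lines, and that the known
deformation of standard into adapted gradient flow is realized by an isotopy.
This holds on the basins of the minimizers at which the Jacobian has full rank,
for every convex loss with locally Lipschitz gradient whose minimizers form an
affine subspace. The minimum may be arbitrarily degenerate: no hyperbolicity,
\L ojasiewicz inequality or compactness is assumed. For the $L^2$ loss, the
supremum of the products of the H\"older exponents of such a homeomorphism and
its inverse is the reciprocal of the condition number of the neural tangent
kernel.
\end{abstract}

\maketitle

\section{Introduction}

Gradient flow is the basic continuous-time model for the training of a neural
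network. It moves a vector of parameters in $\R^K$, whereas the cost depends
only on the vector of outputs in $\R^{QN}$. Although the cost is usually convex
in the outputs, these follow curved paths, governed by a kernel that changes
during training. We ask how much of this complexity is removed by a change of
coordinates.

In \cite{chen23}, Chen introduced an adapted gradient flow whose outputs follow
Euclidean gradient flow. Chen and Ewald \cite{chenewald} joined the standard and
adapted vector fields by a family of vector fields with the same zeros. They
also showed that, for the $L^2$ cost and a Jacobian of full rank, the outputs of
the \emph{adapted} flow move on straight lines. Such a homotopy does not match
the orbits of one flow with those of the other, and in fact the two phase
portraits can differ even if the Jacobian is invertible everywhere (Example
\ref{ex:basin}).

Here we prove that the flows are topologically equivalent on the basins of their
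full-rank minimizers (Theorem \ref{thm:main}). A homeomorphism fixing each of
these minimizers turns the orbits of the \emph{standard} flow into linear
interpolations in output space, including orbits along which the Jacobian loses
rank. Moreover, the homotopy of \cite{chenewald} is realized by an isotopy. The
cost may be any convex function with locally Lipschitz gradient whose minimizers
form an affine subspace. For the $L^2$ cost we determine the optimal H\"older
exponents of the equivalence (Theorem \ref{thm:holder}). We also treat
Jacobians of constant deficient rank (Proposition \ref{prop:rank}), and show that
the hypotheses on the minimizers cannot be dropped (Examples \ref{ex:fold} and
\ref{ex:hinge}).

The closest general results on manifolds of minimizers assume normal
hyperbolicity \cite{pughshub,ekr} or a Polyak--\L ojasiewicz inequality
\cite{bcr,sontag}, both of which fail already for the $L^4$ loss. We need no
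rate of convergence. The main point is that the separation of two nearby orbits
is controlled by their \emph{lengths}, and that convexity in output space makes
these lengths small (Lemma \ref{lem:chart}).

Section \ref{sec:applications} gives some applications. For smooth networks and
almost all labels, no rank hypothesis is needed (Corollary \ref{cor:sard}). Under
a Hadamard condition, the equivalence is defined on the whole parameter space
(Corollary \ref{cor:global}). Finally, we consider the cross-entropy loss, with
positive and with one-hot labels.

Related work is discussed in section \ref{sec:related}. The appendix proves the
length estimate for curves that we use.

\section{Main results}\label{sec:main}

Let $f_\theta$, $\theta\in\R^K$, be a family of functions with values in $\R^Q$.
Fix training inputs $x_1,\dots,x_N$, put $n=QN$, and let
\begin{align}
 \ux(\theta)=(f_\theta(x_1)^T,\dots,f_\theta(x_N)^T)^T\in\R^n,
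\end{align}
with Jacobian $D=D[\theta]\in\R^{n\times K}$. Given a cost $\cC:\R^n\to\R$, we
write $F=\cC\circ\ux$, so that $\nabla F=D^T\nabla_{\ux}\cC$. Throughout, $\ux$
and $\cC$ are $C^{1,1}$, by which we mean differentiable with locally Lipschitz
derivative. Our main hypothesis is:
\begin{align}\label{A}
 \text{$\cC$ is convex, and its minimizers form an affine subspace
 $Y$, $\emptyset\neq Y\neq\R^n$.}
\end{align}
For the $L^p$ losses with $2\le p<\infty$ and for the Huber loss, $Y$ consists of
the label vector $\uy$ alone. For the cross-entropy loss with positive labels,
$\dim Y=N$. We define
\begin{align}
 \Omega=\{\theta:\rk D[\theta]=n\},\qquad Z=\Omega\cap\ux^{-1}(Y).
\end{align}
Thus $Z$ is the manifold of full-rank minimizers. It need not be bounded, closed
or connected.

\vspace{1ex}
\noindent\textbf{Notation.} We write $A^+$ for the Moore--Penrose inverse of a
matrix, $\|A\|$ for its operator norm, and $\cP_S$ for the orthogonal projection
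onto a linear or affine subspace $S$. A dot denotes the derivative in the time
$s$. The positive constants $c,C$ may change from line to line.

\subsection{Adapted gradient flow and linear interpolation}

For $\alpha\in[0,1]$, let
\begin{align}
 V_\alpha=-\big(\alpha(D^TD)^++(1-\alpha)I\big)\nabla F.
\end{align}
The flow of $V_0$ is the \emph{standard gradient flow}, and that of $V_1$ is the
\emph{adapted gradient flow}. We recall the result that we will strengthen.

\begin{thm}[\cite{chenewald}]
The vector fields $V_\alpha$, $\alpha\in[0,1]$, have the same zeros. If
$\cC=\frac1{2N}|\ux-\uy|^2$, then along a solution of the adapted flow in
$\Omega$ the output is $(1-t)\ux(\theta(0))+t\uy$, where $t=1-e^{-s/N}$.
\end{thm}

\begin{defi}
Let $V$ be a locally Lipschitz vector field on an open set $O\supset Z$ that
vanishes on $Z$. Its \emph{basin} is the set of $\theta\in O$ whose solution in
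$O$ exists for all $s\ge0$ and converges to a point $\pi(\theta)\in Z$. We call
$\pi$ the \emph{limit map}. An \emph{equivalence} between two such fields is a
homeomorphism of their basins that is the identity on $Z$ and maps each orbit
onto an orbit, preserving the direction of time.
\end{defi}

By continuity, orbits that correspond under an equivalence converge to the same
trained parameter.

The field $V_0$ is locally Lipschitz on $\R^K$, and we denote its basin there by
$B$. For $\alpha>0$, the field $V_\alpha$ can be unbounded near points where the
rank drops, so we denote by $B_\alpha$ the basin of $V_\alpha$ in $\Omega$. Thus
$B_0\subset B$. Finally, let $B_\lin$ be the basin in $\Omega$ of
\begin{align}
 V_\lin=-\tfrac1N D^+(\ux-\cP_Y\ux).
\end{align}
This is the adapted field of the cost $\frac1{2N}\dist(\cdot,Y)^2$. Its outputs
satisfy $\dot\ux=-\frac1N(\ux-\cP_Y\ux)$, so they move on straight lines.

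\begin{thm}\label{thm:main}
Assume \eqref{A} and $Z\neq\emptyset$. Then $B$, $B_\lin$ and all $B_\alpha$ are
open neighborhoods of $Z$, and their limit maps are locally Lipschitz. Moreover:
\begin{enumerate}
\item[(i)] There is an equivalence $H:B\to B_\lin$. In particular, every solution
$\theta(s)$ of the standard flow that converges to some $\theta_*\in Z$ satisfies
\begin{align}\label{eq:interp}
 \ux\big(H(\theta(s))\big)=(1-t(s))\,\ux\big(H(\theta(0))\big)+t(s)\,\ux(\theta_*)
\end{align}
for an increasing homeomorphism $t:[0,\infty)\to[0,1)$ depending on $\theta(0)$.
\item[(ii)] There is an equivalence $B\to B_1$ between the standard and adapted
flows. There are also equivalences $H_\alpha:B_0\to B_\alpha$ such that $H_0$ is
the identity and $(\alpha,\theta)\mapsto H_\alpha(\theta)$ is continuous.
\item[(iii)] These equivalences can be chosen to be locally bi-Lipschitz off $Z$,
and to preserve time on a neighborhood of $Z$.
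\end{enumerate}
\end{thm}

We deduce this from a normal form that holds for every preconditioner.

\begin{prop}\label{prop:normal}
Let $O\subset\R^K$ be open, let $F:O\to\R$ be $C^{1,1}$, and let $A$ be a locally
Lipschitz field of symmetric positive-definite matrices on $O$. Suppose that on
an open set $U\subset O$,
\begin{align}\label{eq:type}
 F=h\circ u,
\end{align}
where $u:U\to\R^r$, $r\geq1$, is a $C^{1,1}$ submersion with
$Z:=u^{-1}(0)\neq\emptyset$, and $h$ is a convex $C^{1,1}$ function, defined on an
open convex set containing $u(U)$, whose only minimizer is $0$.

Then the basin $\cB$ of $V=-A\nabla F$ is open and $\pi:\cB\to Z$ is locally
Lipschitz. If the flow $\phi_s$ of $V$ is complete, there is a homeomorphism
$\Phi=(\pi,w):\cB\to Z\times\R^r$, locally bi-Lipschitz off $Z$, such that
\begin{align}\label{eq:normal}
 w(\phi_s(\theta))=e^{-s}w(\theta),\qquad \theta\in\cB,\ s\in\R.
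\end{align}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $Y=y_*+W$ with $W$ a linear subspace. For $v\in W$ and $\xi\in\R^n$,
convexity gives
\begin{align*}
 \cC(\xi+v)=\lim_{t\downarrow0}\cC\big((1-t)\xi+t(y_*+v/t)\big)\le\cC(\xi),
\end{align*}
so $\cC$ is invariant under translations in $W$. Hence \eqref{eq:type} holds with
$U=\Omega$, $u=\ux-\cP_Y\ux\in W^\perp\cong\R^r$ and $h(\xi)=\cC(y_*+\xi)$. Since
$\nabla F\perp\ker D$, we have $V_\alpha=-A_\alpha\nabla F$ for
\begin{align}\label{eq:Aalpha}
 A_\alpha=\alpha\big((D^TD)^++\cP_{\ker D}\big)+(1-\alpha)I.
\end{align}
This matrix is positive-definite. It is locally Lipschitz in
$(\theta,\alpha)\in\Omega\times[0,1]$, because the pseudoinverse is smooth on
matrices of fixed rank. So Proposition \ref{prop:normal} applies to $V_0$ on
$O=\R^K$, and to $V_\alpha$ and $V_\lin$ on $O=\Omega$, always with the same $Z$
and $r$. This proves the first assertion.

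To make any of these fields $V$ complete, multiply $A$ by
\begin{align}\label{eq:slow}
 \beta=\frac{d}{\max\{d,|V|\}},\qquad d=\min\{1,\dist(\cdot,\R^K\setminus O)\}.
\end{align}
The function $\beta$ is positive, locally Lipschitz, and equal to $1$ near $Z$.
The field $\beta V$ has the same oriented orbits, basin and limit map as $V$, and
it is complete because $|\beta V|\le d$. We obtain homeomorphisms from $B$, $B_1$
and $B_\lin$ onto $Z\times\R^r$. By \eqref{eq:normal}, each sends $z\in Z$ to
$(z,0)$ and conjugates the flow of $\beta V$ to $(z,w)\mapsto(z,e^{-s}w)$.
Composing one with the inverse of another gives equivalences $B\to B_\lin$ and
$B\to B_1$ that satisfy (iii). Equation \eqref{eq:interp} follows, since
$H(\theta(s))$ traverses a forward orbit of $V_\lin$ with limit $\theta_*$.

For the isotopy, we treat $\alpha$ as one more coordinate. Set $A_\alpha=A_0$ for
$\alpha<0$ and $A_\alpha=A_1$ for $\alpha>1$. Apply the same argument on
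$\Omega\times\R$ to the function $(\theta,\alpha)\mapsto F(\theta)$ and the matrix
$\diag(A_\alpha,1)$, with $Z\times\R$ in place of $Z$. The flow preserves
$\alpha$, so the resulting homeomorphism has the form
$(\theta,\alpha)\mapsto(\pi_\alpha(\theta),\alpha,w_\alpha(\theta))$. With
$\Phi_\alpha=(\pi_\alpha,w_\alpha)$, the maps
$H_\alpha=\Phi_\alpha^{-1}\circ\Phi_0$ have the required properties.
\end{proof}

\begin{remark}
The proof shows that $B$ is homeomorphic to $Z\times\R^r$, where $r=n-\dim Y$,
and that the initializations leading to a given $z\in Z$ form a copy of $\R^r$.
Up to equivalence, the flow depends neither on the metric in parameter space nor
on the choice of the convex cost with minimizer set $Y$.
\end{remark}

\subsection{Normal form near degenerate minima}

In this subsection we work under the hypotheses of Proposition
\ref{prop:normal}, and normalize $h(0)=0$. The zeros of $V$ in $U$ are exactly the
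points of $Z$, and $Z$ is a manifold of dimension $K-r$. We first show that the
limit point and the residual $u$ can serve as coordinates.

\begin{lemma}\label{lem:chart}
Every $z_0\in Z$ has a neighborhood contained in $\cB\cap U$ on which the map
$\Gamma=(\pi,u)$ is bi-Lipschitz onto its image.
\end{lemma}

\begin{proof}
After a linear change of coordinates, $A(z_0)=I$. Let $\mathbb{B}\subset U$ be a
closed ball of radius $R$ about $z_0$. On $\mathbb{B}$, the derivative $Du$ is
Lipschitz, and $|\nabla h(u)|\le C|\nabla F|$ because $u$ is a submersion.
Convexity of $h$ and Taylor's formula for $u$ therefore give a constant $\kappa$
such that, for $\theta,\theta'\in\mathbb{B}$,
\begin{align}\label{eq:weak}
 F(\theta')\ge F(\theta)+\nabla F(\theta)\cdot(\theta'-\theta)
 -\kappa|\nabla F(\theta)|\,|\theta'-\theta|^2.
\end{align}

\emph{Step 1: Orbits are short.} Let $\epsilon,\Lambda$ be the constants of Lemma
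\ref{lem:cone}. The unit vectors $V/|V|$ and $-\nabla F/|\nabla F|$ differ by at
most $2\|A-I\|$. Shrink $R$ so that $2\kappa R+2\|A-I\|\le\epsilon$ on
$\mathbb{B}$. Then \eqref{eq:weak} yields
\begin{align}\label{eq:coneV}
 V(\theta)\cdot(\theta'-\theta)\ge-\epsilon|V(\theta)|\,|\theta'-\theta|
 \quad\text{if }\theta,\theta'\in\mathbb{B},\ F(\theta')\le F(\theta).
\end{align}
Let $(1+4\Lambda)\rho<R$, let $\theta(s)$ be a nonconstant solution with
$|\theta(0)-z_0|<\rho$, and let $\ell(s)$ be its length on $[0,s]$. Its velocity
never vanishes and $F$ decreases strictly along it. As long as it stays in
$\mathbb{B}$, Lemma \ref{lem:cone} gives $\ell(s)\le\Lambda|\theta(s)-\theta(0)|$,
while \eqref{eq:coneV} with $\theta'=z_0$ gives
$|\theta(s)-z_0|\le\rho+\epsilon\ell(s)$. Thus
$\ell\le\Lambda(2\rho+\epsilon\ell)$, and since $\epsilon\Lambda\le\frac12$,
\begin{align}\label{eq:length}
 \ell(s)\le4\Lambda\rho.
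\end{align}
Hence the solution never reaches $\partial\mathbb{B}$. It has finite length, so it
converges to a zero of $V$ in $\mathbb{B}$, that is, to a point of $Z$. The ball
of radius $\rho$ about $z_0$ is therefore contained in $\cB$.

\emph{Step 2: Upper bound.} Let $\theta(s),\theta'(s)$ be two solutions starting
in this ball, at $\theta_0$ and $\theta_0'$. Put $\delta=\theta-\theta'$ and
$v=|\dot\theta|+|\dot\theta'|$, so that $\int_0^\infty v\,ds\le8\Lambda\rho$ by
\eqref{eq:length}. The constants below do not depend on $\rho$. Let $G=A^{-1}$
and $q=\delta\cdot G(\theta)\delta$. For almost every $s$,
\begin{align*}
 \dot q=\delta\cdot\Big(\frac{d}{ds}G(\theta)\Big)\delta
 -2\delta\cdot\big(\nabla F(\theta)-\nabla F(\theta')\big)
 +2\delta\cdot\big(G(\theta')-G(\theta)\big)\dot\theta'.
\end{align*}
The first and last terms are at most $Cv|\delta|^2$, as $G$ is Lipschitz on
$\mathbb{B}$. Adding \eqref{eq:weak} to the same inequality with $\theta$ and
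$\theta'$ exchanged gives
\begin{align*}
 -\delta\cdot\big(\nabla F(\theta)-\nabla F(\theta')\big)
 \le\kappa\big(|\nabla F(\theta)|+|\nabla F(\theta')|\big)|\delta|^2\le Cv|\delta|^2.
\end{align*}
So $\dot q\le Cvq$, and Gr\"onwall's inequality yields
\begin{align}\label{eq:lip}
 |\delta(s)|\le C|\delta(0)|\quad\text{for all }s\ge0.
\end{align}
Letting $s\to\infty$, we see that $\pi$, and hence $\Gamma$, is Lipschitz on the
ball.

\emph{Step 3: Lower bound.} The matrix field $E=\cP_{\ker Du}\,G$ is Lipschitz on
$\mathbb{B}$, and $EV=-\cP_{\ker Du}\nabla F=0$. Therefore, almost everywhere,
\begin{align*}
 \frac{d}{ds}\big(E(\theta)\delta\big)
 =\Big(\frac{d}{ds}E(\theta)\Big)\delta+\big(E(\theta')-E(\theta)\big)\dot\theta'.
\end{align*}
By \eqref{eq:lip}, the right-hand side has norm at most $Cv|\delta(0)|$.
Integrating over $[0,\infty)$ and using
$\|E(\theta_0)-\cP_{\ker Du(z_0)}\|\le C\rho$, we get
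\begin{align*}
 |\cP_{\ker Du(z_0)}\delta(0)|\le C|\pi(\theta_0)-\pi(\theta_0')|+C\rho|\delta(0)|.
\end{align*}
Since $Du$ is Lipschitz, we also have
\begin{align*}
 |Du(z_0)\delta(0)|\le|u(\theta_0)-u(\theta_0')|+C\rho|\delta(0)|.
\end{align*}
The linear map $(\cP_{\ker Du(z_0)},Du(z_0))$ is injective, so
$|\delta(0)|\le C|\Gamma(\theta_0)-\Gamma(\theta_0')|+C\rho|\delta(0)|$. For small
$\rho$, the last term can be absorbed into the left-hand side.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
Every solution in $\cB$ eventually enters one of the neighborhoods of Lemma
\ref{lem:chart}. Since the local flow is locally Lipschitz and
$\pi=\pi\circ\phi_s$, the set $\cB$ is open and $\pi$ is locally Lipschitz.

\emph{Step 1: An invariant tube.} This step does not use completeness. For
$z\in Z$, let $\varrho(z)$ be the supremum of all $\rho\le1$ such that the open
ball of radius $\rho$ about $z$ lies in $\cB\cap U$ and $\Gamma$ is bi-Lipschitz
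on it. The function $\varrho$ is positive and $1$-Lipschitz, so
\begin{align*}
 U_0=\{\theta\in\cB:|\theta-\pi(\theta)|<\varrho(\pi(\theta))\}\subset U
\end{align*}
is an open neighborhood of $Z$. On $U_0$, the map $\Gamma$ is locally
bi-Lipschitz. It is also injective, because two points of $U_0$ with the same
limit $z$ lie in one such ball about $z$. By invariance of domain, $\Gamma$ is a
homeomorphism from $U_0$ onto an open neighborhood of $Z\times\{0\}$ in
$Z\times\R^r$.

As $h$ is convex with the unique minimizer $0$, its small sublevel sets are
compact and shrink to $\{0\}$. A partition of unity thus gives a locally Lipschitz
function $\eta:Z\to(0,\infty)$ such that each $\{h\le\eta(z)\}$ is compact and
\begin{align*}
 T:=\{(z,\xi):z\in Z,\ h(\xi)\le\eta(z)\}\subset\Gamma(U_0).
\end{align*}
Let $\cN\subset U_0$ be the preimage of $T$. It is a neighborhood of $Z$ with
compact fibers
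\begin{align*}
 \cN_z=\{\theta\in U_0:\pi(\theta)=z,\ F(\theta)\le\eta(z)\}.
\end{align*}
The times at which a solution lies in $\cN_z$ form a closed set. With any time,
this set contains all slightly later ones, because $U_0$ is open, $\pi$ is
conserved and $F$ is nonincreasing. Hence $\cN_z$ is forward invariant.

\emph{Step 2: A cross-section.} Assume now that the flow is complete, and let
\begin{align*}
 \Sigma=\{\theta\in U_0:F(\theta)=\eta(\pi(\theta))\}.
\end{align*}
Take $\theta\in\cB\setminus Z$ and $z=\pi(\theta)$. Then
$\phi_s(\theta)\in\cN_z$ for large $s$. This cannot hold for all $s\in\R$:
otherwise the backward orbit would stay in the compact set
$\cN_z\cap\{F\ge F(\theta)\}$, on which $\nabla F\cdot V\le-c$, and $F$ would be
unbounded on that set. So the solution lies in $\cN_z$ exactly on an interval
$[\tau(\theta),\infty)$. Since $U_0$ is open,
$\phi_{\tau(\theta)}(\theta)\in\Sigma$. Since $F$ decreases strictly, this is the
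only point of the orbit in $\Sigma$.

For $(s,\theta')$ near $(\tau(\theta),\theta)$ we have $\phi_s(\theta')\in U_0$,
and the function $F(\phi_s(\theta'))-\eta(\pi(\theta'))$ is Lipschitz with
$s$-derivative at most $-c$. Hence $\tau$ is locally Lipschitz on
$\cB\setminus Z$.

Each ray $\{t\omega:t>0\}$, $\omega\in S^{r-1}$, meets $\{h=\eta(z)\}$ exactly
once. The point of intersection is locally Lipschitz in $(z,\omega)$, because
$\partial_th(t\omega)\ge h(t\omega)/t>0$. Thus
$(\pi,u/|u|):\Sigma\to Z\times S^{r-1}$ is a locally bi-Lipschitz homeomorphism.

\emph{Step 3: The conjugacy.} Define $w=0$ on $Z$ and
\begin{align}\label{eq:w}
 w(\theta)=e^{\tau(\theta)}\,\frac{u}{|u|}\big(\phi_{\tau(\theta)}(\theta)\big),
 \qquad\theta\in\cB\setminus Z.
\end{align}
Since $\tau\circ\phi_s=\tau-s$, \eqref{eq:normal} holds. By Step 2 and
completeness, $\Phi=(\pi,w)$ is a locally bi-Lipschitz homeomorphism from
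$\cB\setminus Z$ onto $Z\times(\R^r\setminus\{0\})$. Given $z\in Z$ and $S>0$,
every $\theta$ close enough to $z$ has $\phi_{-S}(\theta)\in\cN$, and hence
$|w(\theta)|\le e^{-S}$. So $\Phi$ is continuous at $Z$. It is a continuous
bijection between $K$-dimensional manifolds, and thus a homeomorphism.
\end{proof}

\subsection{Optimal regularity for the \texorpdfstring{$L^2$}{L2} loss}

Let $\cC=\frac1{2N}|\ux-\uy|^2$, so that $V_\lin=V_1$. The matrix $DD^T$ is the
neural tangent kernel \cite{jacot} on the training data. For $z\in Z$, let
\begin{align}
 \chi(z)=\frac{\lambda_{\max}(D[z]D[z]^T)}{\lambda_{\min}(D[z]D[z]^T)}
\end{align}
be its condition number. We say that an equivalence $H$ has \emph{exponents}
$(a,b)\in(0,1]^2$ at $z$ if $H$ is $a$-H\"older and $H^{-1}$ is $b$-H\"older on
neighborhoods of $z$.

\begin{thm}\label{thm:holder}
Let $\cC$ be the $L^2$ cost and assume $Z\ne\emptyset$.
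\begin{enumerate}
\item[(i)] If an equivalence $B\to B_1$ has exponents $(a,b)$ at $z\in Z$, then
$ab\le1/\chi(z)$.
\item[(ii)] There is a single equivalence $B\to B_1$ which, at every $z\in Z$, has
exponents $(a,b)$ for all $a<1$ and $b<1/\chi(z)$.
\end{enumerate}
\end{thm}

In particular, the homeomorphism in Theorem \ref{thm:main} cannot be a
diffeomorphism, or even locally bi-Lipschitz, unless the kernel is a multiple of
the identity at each point of $Z$.

\begin{proof}
Consider any field $V=-A\nabla F$ as in Proposition \ref{prop:normal}, with
$u=\ux-\uy$. We identify its tube $\cN$ with $T$ by the locally bi-Lipschitz
chart $\Gamma$. In this chart the flow is
\begin{align}\label{eq:chartflow}
 \dot z=0,\qquad\dot\xi=-M(z,\xi)\xi,\qquad M=\tfrac1N(DAD^T)\circ\Gamma^{-1}.
\end{align}
Let $T_1$ be the part of $T$ over a compact set $Z_1\subset Z$. It is compact and
forward invariant, and $M$ is Lipschitz and uniformly positive-definite on it.
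So $\int_0^\infty|\xi|\,ds\le C$ for all solutions in $T_1$. Suppose that the
spectrum of $M(z,0)$ lies in $[\mu_-,\mu_+]\subset(0,\infty)$ for all $z\in Z_1$.
Then $\frac{d}{ds}|\xi|\le(-\mu_-+C|\xi|)|\xi|$, whence
\begin{align}\label{eq:decay}
 |\xi(s)|\le Ce^{-\mu_-s}|\xi(0)|.
\end{align}

(i) Take $A=I$ and $Z_1=\{z\}$. Let $\mu_\pm$ be the extreme eigenvalues of
$M_0=M(z,0)$, with unit eigenvectors $e_\pm$. Then $\chi(z)=\mu_+/\mu_-$, and we
may assume $\mu_-<\mu_+$. We construct two orbits that approach $z$ at the slow
rate and each other at the fast rate. Write \eqref{eq:chartflow} as
$\dot\xi=-M_0\xi+g(\xi)$, where $g(0)=0$ and
\begin{align*}
 |g(\xi)-g(\xi')|\le C(|\xi|+|\xi'|)|\xi-\xi'|.
\end{align*}
Let $\xi$ be the solution with $\xi(0)=\rho e_-$, for small $\rho>0$. By
\eqref{eq:decay}, the derivative of $e^{\mu_-s}e_-\cdot\xi(s)$ is
$O(\rho^2e^{-\mu_-s})$, so
\begin{align}\label{eq:slowlimit}
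 \lim_{s\to\infty}e^{\mu_-s}e_-\cdot\xi(s)\ge\rho/2.
\end{align}
Now consider the equation
\begin{align*}
 \delta(s)=\rho e^{-\mu_+s}e_+-\int_s^\infty e^{(t-s)M_0}
 \big(g(\xi(t)+\delta(t))-g(\xi(t))\big)\,dt
\end{align*}
for continuous $\delta$ in the closed ball of radius $2\rho$ for the norm
$\sup_{s\ge0}e^{\mu_+s}|\delta(s)|$. We have
$\|e^{(t-s)M_0}\|=e^{\mu_+(t-s)}$ and $|\xi(t)|+|\delta(t)|\le C\rho e^{-\mu_-t}$.
So the integral term is $C\rho$-Lipschitz in $\delta$ for this norm, and it
vanishes at $\delta=0$. For small $\rho$, the contraction principle gives a
solution $\delta\neq0$. Then $\xi'=\xi+\delta$ solves \eqref{eq:chartflow}, and it
has the same limit \eqref{eq:slowlimit} as $\xi$. A nonzero time shift would change
that limit, so $\xi$ and $\xi'$ lie on different orbits.

The corresponding solutions $\theta,\theta'$ of the standard flow converge to
$z$, and for large $s$,
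\begin{align*}
 |\theta(s)-z|\ge ce^{-\mu_-s},\qquad|\theta(s)-\theta'(s)|\le Ce^{-\mu_+s}.
\end{align*}
An equivalence $H$ maps them to different adapted orbits with limit $z$. In the
chart of the adapted flow $M=I/N$, so these orbits end on two different rays in
$\{z\}\times\R^n$. That chart is bi-Lipschitz near $z$. If $H$ has exponents
$(a,b)$, it follows that for large $s$,
\begin{align*}
 ce^{-\mu_-s/b}\le|H(\theta(s))-z|\le C|H(\theta(s))-H(\theta'(s))|\le Ce^{-a\mu_+s}.
\end{align*}
Therefore $ab\le\mu_-/\mu_+$.

(ii) We first prove the following claim. Suppose that $V$ is complete and that
the spectrum of $M(z_0,0)$ lies in $(\mu_-,\mu_+)$, where $0<\mu_-<1<\mu_+$. Then
the map $\Phi$ given by \eqref{eq:w} is $1/\mu_+$-H\"older near $z_0$, and
$\Phi^{-1}$ is $\mu_-$-H\"older near $(z_0,0)$.

Take for $Z_1$ a small compact neighborhood of $z_0$ in $Z$. For two solutions
$(z,\xi)$ and $(z',\xi')$ in $T_1$, the difference $\delta=\xi-\xi'$ satisfies
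\begin{align*}
 |\dot\delta+M(z,0)\delta|\le C(|\xi|+|\xi'|)(|\delta|+|z-z'|).
\end{align*}
Gr\"onwall's inequality, applied forward and backward in time, gives
\begin{align}
 |\delta(s)|&\le Ce^{-\mu_-s}|\delta(0)|+C|z-z'|,\label{eq:fwd}\\
 |\delta(0)|+|z-z'|&\le Ce^{\mu_+s}\big(|\delta(s)|+|z-z'|\big).\label{eq:bwd}
\end{align}
Let $p,p'\in T_1\setminus Z$. Write $\Phi(p)=(z,e^{-s}\omega)$ and
$\Phi(p')=(z',e^{-s'}\omega')$, with unit vectors $\omega,\omega'$ and, say,
$0\le s\le s'$. Put $\Delta=|\Phi(p)-\Phi(p')|$. Then
$e^{-s}-e^{-s'}\le\Delta$ and $e^{-s}|\omega-\omega'|\le2\Delta$. The points
$p,p'$ are reached at times $s,s'$ from points of $\Sigma$ at distance at most
$C(|z-z'|+|\omega-\omega'|)$ from each other. By \eqref{eq:fwd},
\eqref{eq:decay} and $\mu_-<1$,
\begin{align*}
 |p-p'|\le C\big(|z-z'|+e^{-\mu_-s}|\omega-\omega'|+e^{-\mu_-s}-e^{-\mu_-s'}\big)
 \le C\Delta^{\mu_-}.
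\end{align*}
Conversely, let $q=\phi_{-s}(p)\in\Sigma\cap T_1$ and $q'=\phi_{-s}(p')\in T_1$.
The function $w$ is bounded on $T_1$ and locally Lipschitz near the compact set
$\Sigma\cap T_1$, so $|w(q)-w(q')|\le C|q-q'|^{1/\mu_+}$. By \eqref{eq:bwd},
\begin{align*}
 |w(p)-w(p')|=e^{-s}|w(q)-w(q')|\le C|p-p'|^{1/\mu_+}.
\end{align*}
Both estimates extend to $T_1$ by continuity, which proves the claim.

We now normalize the speeds of the two flows. On $B$ we have $D\neq0$, since a
point with $D=0$ is an equilibrium outside $Z$. For the standard flow, take $O=B$,
$U=\Omega\cap B$ and $A=N\|D\|^{-2}I$. For the adapted flow, take $O=\Omega$ and
$A=NA_1$. Make both fields complete by \eqref{eq:slow}, which does not change $A$
on $Z$, and let $\Phi,\Phi'$ be the resulting maps. In the first case the spectrum
of $M(z,0)$ lies in $[1/\chi(z),1]$, and in the second $M(z,0)=I$. By the claim,
near any $z\in Z$ the maps $\Phi$, $\Phi'$ and $(\Phi')^{-1}$ are H\"older with
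every exponent below $1$, and $\Phi^{-1}$ with every exponent below $1/\chi(z)$.
So $H=(\Phi')^{-1}\circ\Phi$ is the required equivalence.
\end{proof}

\subsection{Rank loss and other obstructions}

If $\rk D<n$, the adapted flow induces the constrained flow
$\dot\ux=-\cP_{\ran D}\nabla_{\ux}\cC$ of \cite{chen23,chenewald}, whose orbits
need not be straight. The equivalence with the standard flow persists at
nondegenerate minima where the rank is locally constant. This includes
underparametrized models and minima with positive loss.

\begin{prop}\label{prop:rank}
Let $\ux$ and $\cC$ be $C^2$, with $\cC$ not necessarily convex. Let $\Omega'$ be
an open set on which $\rk D=r\ge1$, and let $z_0\in\Omega'$ be a critical point
of $F$ whose Hessian is positive-semidefinite of rank $r$. Let $Z'$ be the
component of $z_0$ in $\{\theta\in\Omega':\ux(\theta)=\ux(z_0)\}$. Then parts (ii)
and (iii) of Theorem \ref{thm:main} hold with $\Omega',Z'$ in place of $\Omega,Z$.
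\end{prop}

\begin{proof}
By the rank theorem, $\ux$ is a submersion from a neighborhood of each $z\in Z'$
onto an $r$-dimensional $C^2$ submanifold through $\ux(z_0)$. The germ of this
submanifold at $\ux(z_0)$ is locally constant in $z$, hence constant on $Z'$.
Parametrize it as a graph $\iota$ over its tangent space $\ran D[z_0]$, and put
$u=\cP_{\ran D[z_0]}(\ux-\ux(z_0))$. On a neighborhood $U$ of $Z'$, the map $u$ is
a submersion with zero set $Z'$, and $\ux=\iota\circ u$. The function
$h=\cC\circ\iota$ satisfies $\nabla h(0)=0$ and
$\nabla^2F(z_0)=Du(z_0)^T\nabla^2h(0)Du(z_0)$, so $\nabla^2h(0)$ is
positive-definite. Restricting $h$ to a small ball and shrinking $U$, we obtain
\eqref{eq:type}. The matrices \eqref{eq:Aalpha} are locally Lipschitz on
$\Omega'$, and the rest of the proof of Theorem \ref{thm:main} applies unchanged.
\end{proof}

The following examples, with $K=Q=2$ and $N=1$, show that three restrictions in
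Theorem \ref{thm:main} cannot be removed. We denote the components of $\ux$ by
$\xi_1,\xi_2$.

\begin{example}[Restriction to the basins]\label{ex:basin}
Let $\ux=(\theta_1,\theta_1^2+\frac14\tanh\theta_2)$ and $\cC=\frac12|\ux|^2$.
Then $\Omega=\R^2$, and the origin is the only critical point. Along the standard
flow, $\dot\theta_1=-(1+2\xi_2)\theta_1$ with $1+2\xi_2\ge\frac12$, and
$\frac{d}{ds}|\theta_2|\le\frac14\theta_1^2$. So all forward orbits are bounded,
and $B=\R^2$. To converge to the origin, the adapted orbit from $\theta=(1,0)$
would have to pass through the output $(\frac12,\frac12)$, which is not in the
image of $\ux$. Hence $B_1\neq\R^2$, and no homeomorphism of $\R^2$ matches the
oriented orbits of the two flows.
\end{example}

\begin{example}[Rank at the minimizer]\label{ex:fold}
Let $\ux=(\theta_1,\theta_2^2-\theta_1^2)$ and $\cC=\frac12|\ux|^2$. The only
critical point is the origin, where the rank drops. For $0<b<a$, the adapted
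orbits from $(a,\pm b)$ are given by $\theta_1=ta$ and
$\theta_2^2=t(b^2-a^2+ta^2)$, with $t=e^{-s}$. They meet in finite time at
$(a-b^2/a,0)\neq0$. This happens arbitrarily close to the origin, whereas two
standard orbits can only have the origin as a common endpoint. So no homeomorphism
between neighborhoods of the origin fixes it and matches the oriented orbits.
\end{example}

\begin{example}[Shape of the set of minimizers]\label{ex:hinge}
Let $\cC=\frac12\sum_{i}\max\{\xi_i,0\}^2$ be the squared hinge loss, which is
convex and $C^{1,1}$. Let $\ux=D\theta$ be linear, with
$DD^T=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Under the
adapted flow, the whole quadrant $\{\xi_1,\xi_2>0\}$ converges to the origin.
Under the standard flow, $(\xi_1-\xi_2)/(\xi_1+\xi_2)$ is proportional to $e^{2s}$
in this quadrant, so every orbit off the diagonal leaves it in finite time. On
$\{\xi_1>0\ge\xi_2\}$ the limit is $(0,\xi_2-\xi_1/2)$, and symmetrically on
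$\{\xi_2>0\ge\xi_1\}$, while $\{\xi_1,\xi_2\le0\}$ consists of equilibria. So no
point attracts a nonempty open set under the standard flow, and no homeomorphism
matches the oriented orbits of the two flows.
\end{example}

\section{Applications}\label{sec:applications}

\subsection{Generic labels}

Theorem \ref{thm:main}(i) requires full rank only at the limit of an orbit. For
smooth networks of any architecture, this is automatic for almost all labels.

\begin{coro}\label{cor:sard}
Let $\ux$ be $C^\infty$ and $\cC(\ux)=h(\ux-\uy)$, where $h$ is convex and
$C^{1,1}$ with the unique minimizer $0$. For Lebesgue almost every
$\uy\in\R^n$, equation \eqref{eq:interp} holds, with one homeomorphism $H$, for
all solutions of the standard flow that converge to a parameter interpolating the
data.
\end{coro}

\begin{proof}
By Sard's theorem, almost every $\uy$ is a regular value of $\ux$, and then
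$Z=\ux^{-1}(\uy)$. If this set is empty there are no such solutions. Otherwise
Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Equivalence on the whole parameter space}

Consider the following condition, familiar from Hadamard's global inverse
function theorem: for a continuous function $\varsigma>0$,
\begin{align}\label{eq:hadamard}
 D[\theta]D[\theta]^T\ge\varsigma(|\theta|)^2I\ \text{ for all }\theta,
 \qquad\int_0^\infty\varsigma(t)\,dt=\infty.
\end{align}
For instance, let $f_\theta(x)=Lx+g_\vartheta(x)$ with $\theta=(L,\vartheta)$ be an
arbitrary $C^{1,1}$ network with a trainable linear skip connection. If the data
matrix $X_0=[x_1\cdots x_N]$ has independent columns, then \eqref{eq:hadamard}
holds with $\varsigma^2=\lambda_{\min}(X_0^TX_0)$.

\begin{coro}\label{cor:global}
Assume \eqref{A} and \eqref{eq:hadamard}. Suppose that, for some $p\ge2$,
$\cC-\min\cC\ge c\dist(\cdot,Y)^p$ wherever $\dist(\cdot,Y)\le1$. Then
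$Z\neq\emptyset$ and all basins in Theorem \ref{thm:main} equal $\R^K$. Thus $H$ is
a homeomorphism of $\R^K$, and $H_\alpha$ is an isotopy of $\R^K$.

If moreover $\cC$ is the $L^2$ cost and $D$ is bounded, these maps can be chosen
to preserve time everywhere. Then every solution of the standard flow satisfies
\begin{align}
 \ux\big(H(\theta(s))\big)=\uy+e^{-s/N}\big(\ux(H(\theta(0)))-\uy\big),\qquad s\in\R.
\end{align}
\end{coro}

\begin{proof}
Let $g=\nabla_{\ux}\cC$. Along the flow of $V_\alpha$,
\begin{align*}
 -\dot F=\alpha|g|^2+(1-\alpha)|D^Tg|^2,\qquad
 |\dot\theta|\le\alpha|D^+g|+(1-\alpha)|D^Tg|.
\end{align*}
Since $\varsigma|D^+g|\le|g|$ and $\varsigma|g|\le|D^Tg|$, we obtain
\begin{align}\label{eq:speed}
 \varsigma(|\theta|)\,|g|\,|\dot\theta|\le-\dot F.
\end{align}
Normalize $\min\cC=0$. By convexity, $|g|\dist(\cdot,Y)\ge\cC$, and
$\cC\ge c\dist(\cdot,Y)$ where the distance exceeds $1$. Hence
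$|g|\ge c\min\{1,F^{1-1/p}\}$, and the reciprocal of this bound is integrable at
$F=0$. By \eqref{eq:speed}, $\int\varsigma(|\theta|)|\dot\theta|\,ds$ is finite
over every time interval on which $F$ is bounded. By \eqref{eq:hadamard}, the
solution is then bounded on that interval, and has finite length there. In
particular, every solution exists for all $s\ge0$ and converges to a critical
point, which lies in $Z$ because $\Omega=\R^K$. The same argument applies to
$V_\lin$.

For the $L^2$ cost and bounded $D$ we have $|\dot F|\le CF$, so $F$ is bounded on
bounded time intervals. The flows are therefore complete, and the factor
\eqref{eq:slow} can be omitted.
\end{proof}

\subsection{Cross-entropy loss}

Let $\cC=-\sum_{i=1}^Ny_i\cdot\log\sigma(f_\theta(x_i))$, where $Q\geq2$, $\sigma$
is the softmax function, and the labels $y_i$ are probability vectors. If they
have positive components, then
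\begin{align*}
 Y=\prod_{i=1}^N\big(\log y_i+\R(1,\dots,1)^T\big),
\end{align*}
and the Hessian of $\cC$ is positive-definite in the directions orthogonal to $Y$
\cite{chenewald}. So Theorem \ref{thm:main} applies, and under
\eqref{eq:hadamard} so does Corollary \ref{cor:global}, with $p=2$. Training with
this loss is thus equivalent to linear interpolation of the logits, although the
adapted flow for it does not in general move them on straight lines.

For one-hot labels there is no minimizer, but the homotopy is still realized by an
isotopy.

\begin{prop}
Let $\cC$ be the cross-entropy cost with one-hot labels, and assume
\eqref{eq:hadamard}. There is an isotopy $H_\alpha$ of $\R^K$, starting at the
identity, that preserves $F$ and maps the oriented orbits of $V_0$ onto those of
$V_\alpha$.
\end{prop}

\begin{proof}
We have $F>0$. Some input has loss at least $F/N$, so its correct class has
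probability at most $e^{-F/N}$. The corresponding block of $\nabla_{\ux}\cC$ is
$\sigma(f_\theta(x_i))-y_i$, and hence $|\nabla_{\ux}\cC|\ge1-e^{-F/N}$. Let
$\psi^\alpha_t$ be the flow of $V_\alpha/|\nabla F\cdot V_\alpha|$, along which $F$
decreases at unit rate. By \eqref{eq:speed}, its speed is at most
$\varsigma(|\theta|)^{-1}(1-e^{-F/N})^{-1}$. So $\psi_t^\alpha(\theta)$ exists for
all $t\in(-\infty,F(\theta))$, by \eqref{eq:hadamard}. The maps
\begin{align*}
 H_\alpha(\theta)=\psi^\alpha_{1-F(\theta)}\big(\psi^0_{F(\theta)-1}(\theta)\big)
\end{align*}
are continuous in $(\alpha,\theta)$, preserve $F$ and match the orbits. Their
inverses are obtained by exchanging $0$ and $\alpha$.
\end{proof}

\section{Some related work}\label{sec:related}

\subsection*{Linearization}
Flows are topologically linearizable near compact normally hyperbolic manifolds
\cite{pughshub}, and Eldering, Kvalheim and Revzen \cite{ekr} extended this to the
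whole basin in the attracting case. For a smooth network and a nondegenerate loss,
the existence of a local equivalence belongs to this theory. Without
hyperbolicity, linearizations are known for a single asymptotically stable
equilibrium \cite{gsw,kvalheimsontag} and for parametrized families of them
\cite{kvalheim}. The construction \eqref{eq:w} from a cross-section is the
standard one in that literature. In a parametrized family the invariant fibers are
given in advance, whereas here the parameters drift along $Z$ during training.
Lemma \ref{lem:chart} constructs these fibers without a spectral gap.

Eigenvalues are a familiar obstruction to the regularity of equivalences of linear
flows; see \cite{bergerwynne} for the smooth case. The integral equation in the
proof of Theorem \ref{thm:holder} is an instance of the Lyapunov--Perron method.
Topological conjugacy was used to compare training dynamics numerically in
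\cite{redman}.

\subsection*{The limit map}
Boumal, Criscitiello and Rebjock \cite{bcr}, building on \cite{falconer}, proved
that for a $C^\infty$ function on $\R^K$ satisfying a global Polyak--\L ojasiewicz
inequality, the limit map of gradient flow is a trivial smooth bundle, with a
trivialization in which the function is quadratic. Sontag \cite{sontag} weakened
the inequality away from the minimizers, while retaining it near them. We share
with these works the use of the limit map as a coordinate. Their conclusions are
smooth, and they do not assume a composite structure. Proposition
\ref{prop:normal} assumes the structure \eqref{eq:type}, but needs no gradient
inequality, local or global, and only $C^{1,1}$ regularity.

\subsection*{Lengths of gradient curves}
Bounded gradient curves of convex functions have finite length
\cite{mansellipucci,dddl}. Inequalities like \eqref{eq:weak} for convex composite
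functions are standard in variational analysis, see e.g.\ \cite{poliquin}. They
lead to the weaker cone property \eqref{eq:cone}, introduced, with time reversed,
by Daniilidis, Deville and Durand-Cartagena \cite{ddd}. These authors constructed
a bounded curve of infinite length in $\R^3$ with this property for
$\epsilon=1/\sqrt5$, and left open whether a small positive $\epsilon$ forces
finite length \cite[Remark 4.3]{ddd}. Lemma \ref{lem:cone} shows that it does for
regular $C^1$ curves, in every dimension.

\appendix
\section{Curves with the cone property}

The use of \eqref{eq:lambda} and of a finite net of directions below follows
\cite[Section 3]{ddd}. The additional ingredient is a continuity argument that
derives \eqref{eq:lambda} from the cone property.

\begin{lemma}\label{lem:cone}
There are $\epsilon>0$ and $\Lambda\ge1$, depending only on $K$ and satisfying
$\epsilon\Lambda\le\frac12$, with the following property. If
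$\gamma:[0,\ell]\to\R^K$ is an injective $C^1$ curve of unit speed and
\begin{align}\label{eq:cone}
 \gamma'(t)\cdot(\gamma(t')-\gamma(t))\ge-\epsilon|\gamma(t')-\gamma(t)|
 \quad\text{for all }t<t',
\end{align}
then $\ell\le\Lambda|\gamma(\ell)-\gamma(0)|$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(2K+2)$ and $\nu=\sqrt\lambda/2$. Fix a finite set $\mathcal{E}$ of
unit vectors such that every unit vector is within distance $\nu$ of it. Put
$\Lambda=4|\mathcal{E}|/\nu$ and $\epsilon=\lambda/(2\Lambda)$, and let
\begin{align*}
 m(L)=\sup_{0\le a<b\le L}\frac{b-a}{|\gamma(b)-\gamma(a)|},\qquad 0<L\le\ell.
\end{align*}
The quotient extends continuously to $a=b$ with value $1$. So $m$ is continuous
and $m(0^+)=1$, and it suffices to show that $m(L)\le2\Lambda$ implies
$m(L)\le\Lambda$.

Assume $m(L)\le2\Lambda$, and let $t_1\le t_2\le t_3\le L$. By \eqref{eq:cone},
the derivative of $t\mapsto|\gamma(t)-\gamma(t_3)|$ is at most $\epsilon$ for
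$t<t_3$. Therefore
\begin{align}
 |\gamma(t_2)-\gamma(t_3)|&\le|\gamma(t_1)-\gamma(t_3)|+\epsilon(t_2-t_1)
 \label{eq:eps}\\
 &\le|\gamma(t_1)-\gamma(t_3)|+\lambda|\gamma(t_1)-\gamma(t_2)|.\label{eq:lambda}
\end{align}
Squaring \eqref{eq:lambda} shows that $p=\gamma(t_2)-\gamma(t_1)$ and
$q=\gamma(t_3)-\gamma(t_1)$ satisfy $p\cdot q\ge-\lambda|p||q|$.

For $t<L$, let $S_t$ be the closure of the set of unit vectors in the directions
$\gamma(t')-\gamma(t)$, $t<t'\le L$. It contains $\gamma'(t)$, and any two of its
elements have inner product at least $-\lambda$. By Carath\'eodory's theorem,
every point of its convex hull is a convex combination $v=\sum_{i=0}^Kc_iv_i$ with
$v_i\in S_t$, and so
\begin{align*}
 |v|^2\ge\sum_{i=0}^Kc_i^2-\lambda\ge\frac1{K+1}-\lambda=\lambda.
\end{align*}
The point $v$ of least norm in this hull satisfies
$(v/|v|)\cdot v'\ge|v|\ge2\nu$ for all $v'\in S_t$. Hence $[0,L)$ is covered by
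the relatively closed sets
\begin{align*}
 J_e=\{t\in[0,L):e\cdot v'\ge\nu\text{ for all }v'\in S_t\},\qquad e\in\mathcal{E}.
\end{align*}
On $J_e$, the $C^1$ function $e\cdot\gamma$ is strictly increasing and has
derivative at least $\nu$. For $a<b\le L$, the area formula and \eqref{eq:eps} give
\begin{align*}
 \nu\,|J_e\cap[a,b]|\le\diam\gamma([a,b])
 \le2\big(|\gamma(b)-\gamma(a)|+\epsilon(b-a)\big)\le4|\gamma(b)-\gamma(a)|,
\end{align*}
where $|J_e\cap[a,b]|$ is Lebesgue measure, and the last step uses
$\epsilon\,m(L)\le1$. Summing over $e\in\mathcal{E}$ yields
$b-a\le\Lambda|\gamma(b)-\gamma(a)|$, that is, $m(L)\le\Lambda$.
\end{proof}

\end{document}
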